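# A Dichotomy for Pulse-Based Control of Identical Bistable Cells with a Saddle Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cells of a population usually share one input, which should switch some of them and not the others, or synchronize them. We determine when this is possible for identical uncoupled cells. The cell is a real analytic bistable system of any dimension, with a saddle threshold and a real simple slowest mode at rest. We assume transversality, reset and accessibility conditions, but no monotonicity. Exactly one of two cases then occurs. Either all pulse trains preserve a preorder in which the unstable manifold of the saddle is a chain, or any number $N$ of cells on distinct isostables can be controlled independently. In the second case one train of $O(N)$ pulses puts every cell exactly on its own prescribed target, such as an isostable of either stable state that meets the unstable manifold. Two cells decide between the cases: the second occurs if and only if some train exchanges "on" and "off". The construction also applies to excitable cells. For a FitzHugh–Nagumo model of cardiac cells, we prove that $2N$ pulses of one fixed magnitude synchronize $N$ cells exactly, from almost every initial configuration in the usual state range. The results are existence statements and do not bound the duration of the trains.

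## I. Introduction

Chemical inducers, light and electric shocks act on all the cells of a culture or a tissue at once. These actuators are also hard to modulate, which makes temporal pulses a natural class of control signals. Sootla, Mauroy and Ernst [1] showed that the effect of a pulse on a monotone system is summarized by a *pulse control function* $r$, built from the dominant Koopman eigenfunction. They used it to switch one bistable cell. They also applied it, without a guarantee, to a hundred non-monotone cardiac cells under a common input, and observed numerically that the delays between the cells decrease.

This raises the question of what a common pulse train can do to identical cells. Monotonicity, which helps in the control of one cell, now becomes an obstacle, because ordered cells stay ordered. One may expect many other obstacles. There is a single bounded input, the drift cannot be reversed, and there is no difference in parameters to exploit.

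We show that, for analytic bistable cells satisfying the assumptions of Section III, an invariant order is the only obstacle. If it is absent, then any number of distinguishable cells can be sent to independently chosen basins, with independently chosen arrival times.

The proof has two parts. First, a pause, a near-threshold pulse and a second pause copy the value of the dominant eigenfunction onto the unstable manifold of the saddle, with arbitrary gain and offset. Together with one train that folds this manifold, this suffices to control any finite ensemble. Second, a system that reverses the order along the manifold must also fold it. This fails for linear systems, which can reverse a line without bending it. We prove that the absence of folds would force a certain analytic function to be rational, and that bistability forbids this.

*Related Work.* Switching of one monotone system by pulses is studied in [1], [2], using the isostables of [3]. Wilson and Moehlis [4] compute energy-optimal signals that bring excitable cells close to a common isostable. The controllability results for neuron ensembles in [5] rely on differences between the cells, and the selective switching in [6] relies on couplings.

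The closest results concern identical copies of one system. Agrachev and Sarychev [7] prove that finite ensembles are exactly controllable for generic driftless systems with at least two inputs. Cheng, Li, Lin and Shen [8] characterize this property when the family of vector fields is invariant under affine transformations. In both settings every motion can be reversed. We know of no earlier characterization for dissipative systems with drift and one bounded input.

Several ideas below are borrowed. Extracting a polynomial map from a fold near a saddle is the rescaling method for homoclinic tangencies [9], [10]. Merging one pair at a time is the usual way to synchronize an automaton [11]. The topological argument in Appendix C is in the spirit of Winfree's theory of resetting [12].

*Outline of the Paper.* Section II collects the background. Section III states the problem and the results, which are proved in Section IV. Section V treats a bistable oscillator and the cardiac model of [1].

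## II. Preliminaries

We consider

$$\dot x=f(x,u),\qquad x\in\mathcal D,\quad u\in\mathcal U, \tag{1}$$

where $\mathcal D\subset\mathbb R^n$ is open and $0\in\mathcal U\subset\mathbb R$. Each vector field $f(\cdot,\mu)$ is real analytic and forward complete in $\mathcal D$. Its flow is $\phi(t,x,\mu)$, and $\phi_t=\phi(t,\cdot,0)$ is the free flow.

A *pulse train* $u$ is a finite, possibly empty, list of pieces $(\mu_i,\tau_i)$ with magnitudes $\mu_i\in\mathcal U$ and durations $\tau_i\ge0$. A piece is a *pulse* if $\mu_i\neq0$ and a *pause* otherwise. We write $\Phi_u$ for the composition of the corresponding flows.

### A. Koopman Operator

Let $x^\bullet$ be an exponentially stable equilibrium of the free flow, with basin $\mathcal B$. Suppose that its Jacobian has a simple real eigenvalue $\lambda_1$, with eigenvector $v_1$, and that the other eigenvalues have smaller real parts. The dominant eigenfunction $s_1$ of the Koopman operator $g\mapsto g\circ\phi_t$ is given by

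$$\lim_{t\to\infty}e^{-\lambda_1t}\big(\phi_t(x)-x^\bullet\big)=s_1(x)\,v_1,\qquad x\in\mathcal B. \tag{2}$$

The convergence is locally uniform, together with derivatives. The function $s_1$ is analytic, has no critical points, and satisfies $s_1\circ\phi_t=e^{\lambda_1t}s_1$ (Appendix A).

We call the level sets of $s_1$ *isostables*. Two cells on the isostables $\alpha_1,\alpha_2>0$ approach $x^\bullet$ with the time delay $|\lambda_1|^{-1}\ln(\alpha_1/\alpha_2)$. Following [1], we set $s_1=+\infty$ outside $\mathcal B$ and define the pulse control function

$$r(x,u)=s_1(\Phi_u(x)).$$

### B. Saddle Thresholds

Let $\bar x$ be a hyperbolic equilibrium of the free flow with exactly one unstable eigenvalue $\lambda_u>0$, and let $\mathcal W$ be its stable manifold. Its unstable manifold has an analytic parametrization [13] by an immersion $\Gamma:\mathbb R\to\mathcal D$ such that

$$\Gamma(0)=\bar x,\qquad \phi_t(\Gamma(\sigma))=\Gamma(e^{\lambda_ut}\sigma).$$

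The following standard fact is proved in Appendix A.

**Proposition 1.** *Near each $y\in\mathcal W$ there is a smooth function $\psi$ with $\psi(y)=0$ and $\ker d\psi(y)=T_y\mathcal W$, whose zeros lie in $\mathcal W$, and which has the following property. If $y_k\to y$, $T_k\to\infty$ and $e^{\lambda_uT_k}\psi(y_k)\to\sigma$, then $\phi_{T_k}(y_k)\to\Gamma(\sigma)$.*

### C. Monotone Systems

A monotone system preserves an order [14]. We do not fix this order in advance, but define

$$x\preceq y\quad\Longleftrightarrow\quad r(x,u)\le r(y,u)\ \text{ for all pulse trains }u. \tag{3}$$

This is a preorder, and every $\Phi_u$ preserves it. It is the largest preserved preorder for which $s_1$ is increasing. Two states are *distinguishable* if $r(x,u)\ne r(y,u)$ for some $u$. If all pairs of distinct states are distinguishable, then $\preceq$ is a partial order.

### D. Orbits

A *word* is a list of pieces whose durations may have either sign. The *orbit* of a point is the set of its images under all words. We use two classical facts about analytic systems [15, Chs. 5 and 8].

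**(O1)** (Nagano–Sussmann.) Each orbit is an immersed submanifold, and its tangent spaces are spanned by the Lie algebra generated by the vector fields. Words act smoothly on each orbit.

**(O2)** (Krener.) If the orbit of $z$ has dimension $e$, then there are $e$ magnitudes such that the map from the $e$ durations to the image of $z$ has rank $e$ at some positive durations.

The durations in (O2) can be taken arbitrarily small with the same magnitudes. Indeed, scale them by a common factor and use the analyticity of a nonzero minor.

## III. Addressing Problem

### A. Problem Formulation and Discussion

The first three assumptions describe a cell with a threshold.

**A1.** Each $f(\cdot,\mu)$, $\mu\in\mathcal U$, is real analytic and forward complete in $\mathcal D$.

**A2.** The free flow has a rest state $x^\bullet$ as in Section II-A and a saddle $\bar x$ as in Section II-B. The branch $\{\Gamma(\sigma):\sigma<0\}$ lies in $\mathcal B$, and $s_1$ does not vanish on it. We orient $v_1$ so that $s_1>0$ there.

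**A3.** There is a pulse $(\mu_0,\tau_0)$ with $y=\phi(\tau_0,x^\bullet,\mu_0)\in\mathcal W$, such that neither $f(y,\mu_0)$ nor $\partial_x\phi(\tau_0,x^\bullet,\mu_0)v_1$ is tangent to $\mathcal W$.

The next three make the cell a resettable switch.

**A4.** The other branch converges to an exponentially stable equilibrium $x^\ast\ne x^\bullet$. The compact arc $\bar\Gamma=\Gamma(\mathbb R)\cup\{x^\bullet,x^\ast\}$ attracts every compact subset of $\mathcal D$ under the free flow.

**A5.** There is $\mu_-\in\mathcal U$ such that $\phi(t,x^\bullet,\mu_-)\in\mathcal B$ for all $t\ge0$ and, for each compact $K\subset\mathcal D$, $\phi(t,K,\mu_-)\subset\mathcal B$ for all large $t$.

**A6.** The Lie algebra generated by the fields $f(\cdot,\mu)$ has rank $n$ at $x^\bullet$.

Assumption A3 says that some pulse brings a resting cell to threshold, and that the outcome depends to first order on the pulse length and on the slowest mode. Assumption A4 is the usual picture of bistability. It implies that every free trajectory converges to $x^\bullet$, $\bar x$ or $x^\ast$. Under A4 we write $\Gamma(-\infty)=x^\bullet$ and $\Gamma(+\infty)=x^\ast$. Assumption A5 says that a long pulse turns all cells off, and A6 is accessibility.

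A *target* is a $C^1$ hypersurface, possibly very small, that crosses the curve $\Gamma$ transversally at some point. Every isostable $\{s_1=\alpha\}$ with $\alpha>0$ is a target. So are $\mathcal W$ and every isostable of $x^\ast$ that meets $\Gamma$.

*Problem 1. Addressing an ensemble.* Given initial states $x_1,\dots,x_N$ and targets $S_1,\dots,S_N$, find one pulse train $u$ such that $\Phi_u(x_j)\in S_j$ for every $j$.

The ensemble is *addressable* if Problem 1 is solvable for all choices of targets. This includes switching any chosen subset of the cells, synchronizing them exactly, and imposing any list of delays.

### B. A Solution Using the Pulse Control Function

A *toggle* is a train that sends $x^\bullet$ into the basin of $x^\ast$, and $x^\ast$ into the basin of $x^\bullet$.

**Theorem 1.** *Under A1–A6, exactly one of the following holds.*

*(a) Monotone case. We have $x^\bullet\preceq\Gamma(\sigma)\preceq\Gamma(\sigma')\preceq x^\ast$ for all $\sigma\le\sigma'$. In particular, there is no toggle.*

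*(b) Addressable case. There is a constant $C$ such that, for every $N$, any $N$ cells in $\mathcal B$ with distinct values of $s_1$ are addressable with at most $CN$ pulses. An arbitrary finite ensemble in $\mathcal D$ is addressable if and only if its cells are pairwise distinguishable. In particular, a toggle exists.*

Cooperative systems with ordered stable equilibria have no toggle, so they belong to case (a). On the other hand, a single order reversal between two points of $\Gamma$, however small, yields all of (b).

The mechanism is described by the *response curves*

$$h_u(\sigma)=r(\Gamma(\sigma),u).$$

A train $u$ is a *fold* if $h_u$ fails to be monotone on some interval on which it is finite. The next result does not need bistability.

**Theorem 2.** *Let A1–A3 hold, and suppose that there is a fold with $m$ pulses. Then any $N$ cells in $\mathcal B$ with distinct values of $s_1$ are addressable with at most $N+m(N-1)$ pulses.*

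### C. How Many Pulses Are Needed?

The order $N$ cannot be improved when $\mathcal U$ is an interval and $f$ is $C^1$ in $(x,u)$. A train with $k$ pulses has at most $3k+1$ parameters. If $3k+1<N$, the finite vectors $(r(x_j,u))_{j\le N}$ that such trains produce form a null set in $\mathbb R^N$. Addressability requires all positive vectors.

The theorems do not bound the total duration. The trains constructed below depend on the initial states and require accurate timing.

## IV. Proof of the Main Result

### A. Amplifying the Eigenfunction

Let $y$ be as in A3 and $\psi$ as in Proposition 1. By A3, the numbers

$$\beta=d\psi(y)\,\partial_x\phi(\tau_0,x^\bullet,\mu_0)v_1,\qquad \gamma=d\psi(y)f(y,\mu_0)$$

are nonzero. For $a\beta>0$, $b\in\mathbb R$ and small $\varepsilon>0$, the *amplifier* $A_\varepsilon(a,b)$ consists of three pieces:

1. a pause of length $\lambda_1^{-1}\ln\varepsilon$;
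2. the pulse $\big(\mu_0,\ \tau_0+\varepsilon\beta b/(a\gamma)\big)$;
3. a pause of length $T=\lambda_u^{-1}\ln\big(a/(\beta\varepsilon)\big)$.

**Lemma 1.** *Under A1–A3, $\Phi_{A_\varepsilon(a,b)}(x)\to\Gamma(as_1(x)+b)$ as $\varepsilon\to0$, locally uniformly in $x\in\mathcal B$ and $b\in\mathbb R$.*

*Proof.* By (2), the state after the first pause is $x^\bullet+\varepsilon s_1(x)v_1+o(\varepsilon)$. The state after the pulse tends to $y$, and there $\psi=\varepsilon\beta\big(s_1(x)+b/a+o(1)\big)$. Hence $e^{\lambda_uT}\psi\to as_1(x)+b$. These estimates are locally uniform, and Proposition 1 gives the claim. ∎

### B. Folding the Ensemble

**Lemma 2.** *Let $d\ge2$ be even and let $z_1<\dots<z_N$ be real numbers. For $c\in\mathbb R^{N-1}$ define $z_j^0=z_j$ and $z_j^k=(z_j^{k-1}-c_k)^d$. Then the map*

$$\Delta(c)=\big(z_j^{N-1}-z_1^{N-1}\big)_{j=2,\dots,N}$$

*has a zero at which its Jacobian is invertible.*

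*Proof.* Suppose that $z_1^{k-1}=\dots=z_k^{k-1}<z_{k+1}^{k-1}<\dots<z_N^{k-1}$, which is true for $k=1$. Let $c_k^0$ be the midpoint of $z_k^{k-1}$ and $z_{k+1}^{k-1}$. The same pattern then holds at the next level, with $k+1$ equal entries. By induction, $\Delta(c^0)=0$.

The difference $D_k=z_{k+1}^k-z_1^k$ depends only on $c_1,\dots,c_k$. At $c^0$ it vanishes, and $\partial D_k/\partial c_k\ne0$. The $k$-th component of $\Delta$ equals $D_k$ times a divided difference of the remaining maps. At $c^0$ this factor is nonzero, because the merged point never coincides with a later midpoint. So the Jacobian is triangular with nonzero diagonal. ∎

*Proof of Theorem 2.* Let $w$ be the fold. The analytic function $h_w$ has a strict local extremum at some $\sigma_f$, so

$$h_w(\sigma_f+z)=h_w(\sigma_f)+qz^d+O(z^{d+1}),\qquad q\ne0,\quad d\text{ even}. \tag{4}$$

Write the target $S_j$ as $\{g_j=0\}$ near $\Gamma(\sigma_j)$, with $(g_j\circ\Gamma)'(\sigma_j)>0$. Let $P\subset\mathbb R^N$ be a small closed cube centered at $(\sigma_1,\dots,\sigma_N)$.

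Call a continuous map $Z:P\to\mathbb R^N$ *$k$-realizable* if, for each $\delta>0$, there are trains $u_p$, $p\in P$, such that

$$|\Phi_{u_p}(x_j)-\Gamma(Z_j(p))|<\delta\quad\text{for all }j\text{ and }p.$$

These trains must have common magnitudes, at most $k$ pulses, and durations continuous in $p$. A uniform limit of $k$-realizable maps is $k$-realizable. Below, scalar functions act on vectors componentwise, and $b:P\to\mathbb R$ is any continuous function.

Suppose that $Z$ is $k$-realizable, that $h_w(Z)$ is finite, and that $a\beta>0$. Then

$$a\,h_w(Z)+b\quad\text{is }(k+m+1)\text{-realizable}. \tag{5}$$

To see this, append $w$ and $A_\varepsilon(a,b(p))$ to $u_p$. First choose $\varepsilon$ by Lemma 1, for the compact set of points $\Phi_w(\Gamma(Z_j(p)))$. Then choose the accuracy of $u_p$ by uniform continuity.

Number the cells so that $z_j=s_1(x_j)$ increases with $j$. Given a continuous $c:P\to\mathbb R^{N-1}$, define $z^k(p)\in\mathbb R^N$ as in Lemma 2. Put $e_0=\operatorname{sgn}\beta$, and $e_k=\operatorname{sgn}(\beta q)$ for $k\ge1$. We claim that, for every $a>0$ and every $b$,

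$$e_k\,a\,z^k+b\quad\text{is }\big(1+k(m+1)\big)\text{-realizable}. \tag{6}$$

For $k=0$ this is Lemma 1. If it holds for $k-1$, it applies to $Z=\sigma_f+e_{k-1}\ell\,(z^{k-1}-c_k)$ for every $\ell>0$. For small $\ell$, use (5) and (4) to realize

$$b+\frac{e_0\,a}{|q|\ell^d}\big(h_w(Z)-h_w(\sigma_f)\big)=b+e_k\,a\,z^k+O(\ell).$$

Letting $\ell\to0$ proves (6).

By Lemma 2, $\Delta$ has a continuous local inverse near $0$. For large $a$ we can therefore choose $c(p)$ so that $e_{N-1}a\,\Delta(c(p))=(p_j-p_1)_{j\ge2}$. Take $b(p)=p_1-e_{N-1}a\,z_1^{N-1}(p)$. Then (6) shows that $Z(p)=p$ is realizable with $N+m(N-1)$ pulses.

For small $\delta$, the function $p\mapsto g_j(\Phi_{u_p}(x_j))$ has opposite signs on the two faces of $P$ on which $p_j$ is extremal. By the Poincaré–Miranda theorem, these $N$ functions have a common zero. ∎

### C. Resetting and Separating Cells

**Lemma 3.** *Let A1, A2, A4 and A5 hold.*

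*(i) The function $s_1:\mathcal D\to\mathbb R\cup\{+\infty\}$ is continuous.*

*(ii) For each compact $K\subset\mathcal D$ there is a pulse $R$ such that $H=s_1\circ\Phi_R$ is finite on $\phi_T(K)$ for all $T\ge0$. Moreover, for some $\chi\ne0$,*

$$e^{-\lambda_1T}\big(H\circ\phi_T-H(x^\bullet)\big)\to\chi s_1\qquad(T\to\infty) \tag{7}$$

*locally uniformly on $\mathcal B$, together with first derivatives.*

*(iii) Finitely many pairwise distinguishable cells can be brought by one train to points of $\mathcal B$ with distinct values of $s_1$.*

*Proof.* (i) It suffices to consider $y_k\in\mathcal B$ with $y_k\to y\in\mathcal W$. Then $0\neq\psi(y_k)\to0$. Define $T_k$ by $e^{\lambda_uT_k}|\psi(y_k)|=1$. By Proposition 1, the only possible limit points of $\phi_{T_k}(y_k)$ are $\Gamma(\pm1)$. The point $\Gamma(1)$ is excluded, since it lies in the open basin of $x^\ast$. Thus $s_1(y_k)=e^{-\lambda_1T_k}\big(s_1(\Gamma(-1))+o(1)\big)\to+\infty$.

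(ii) By A4, the free forward orbit of $K$ has compact closure in $\mathcal D$. By A5, every sufficiently long pulse $R=(\mu_-,\tau)$ maps this closure into $\mathcal B$. Also by A5, $\chi(\tau)=dH(x^\bullet)v_1$ is analytic on $[0,\infty)$. Since $\chi(0)=1$, we can choose a large $\tau$ with $\chi(\tau)\ne0$. Then (7) follows from (2).

(iii) We first show that any two of the cells can be given different *finite* values. Suppose that some train leaves one cell in $\mathcal B$ and the other outside. Pause until the first is so close to $x^\bullet$ that its whole trajectory under $\mu_-$ stays in $\mathcal B$, which A5 allows. Then apply $\mu_-$. Just after the last time at which the second cell is outside $\mathcal B$, its value is finite but arbitrarily large, by (i). The value of the first cell stays bounded.

Now choose such a train for each pair of cells. Concatenate these trains, scaling the durations of each by its own factor in $[0,1]$. Append a long pause and a pulse from (ii), with $K$ the set of all resulting states. For each pair, the difference of the final values of $s_1$ is analytic on the cube of factors. By (7), it is nonzero at one vertex. Hence all the differences are nonzero at almost every point of the cube. ∎

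### D. Order Reversal Forces a Fold

**Proposition 2.** *Let A1, A2 and A4–A6 hold. If there is no fold, then $h_u'\ge0$ wherever $h_u$ is finite, for every train $u$.*

*Proof.* Suppose that there is no fold and that some $h_u'$ takes a negative value. If a train maps $\bar\Gamma$ into $\mathcal B$, then its response curve $h$ is monotone on $[-\infty,+\infty]$, so

$$|h(\sigma)-h(-\infty)|\le|h(+\infty)-h(-\infty)|. \tag{8}$$

*Step 1: slopes of both signs at one point.* Take $R$ from Lemma 3(ii) with $K=\bar\Gamma$. By (7), applied at $\Gamma(-1)$, the analytic function $h_R$ is not constant. So $h_R'$ has one strict sign outside a discrete set.

If this sign is positive, compare $R$ with $u$. If it is negative, compare $R$ with the empty train, whose response $s_1(\Gamma(-1))|\sigma|^{\lambda_1/\lambda_u}$ increases on $\sigma<0$. In both cases we obtain $\sigma_0\ne0$ and trains $u^\pm$ with

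$$h_{u^+}'(\sigma_0)>0>h_{u^-}'(\sigma_0).$$

*Step 2: a pinned family.* Consider trains $u_\theta$ with fixed magnitudes, whose durations are nonnegative and analytic in $\theta$ near $0$. Put $H_\theta=s_1\circ\Phi_{u_\theta}$ and $\alpha(\theta)=H_\theta(x^\ast)-H_\theta(x^\bullet)$. We call the family *pinned* if:

- (P1) $\Phi_{u_\theta}(\bar\Gamma)\subset\mathcal B$;
- (P2) the endpoint $\Phi_{u_\theta}(\Gamma(\sigma_0))$ does not depend on $\theta$;
- (P3) the last $n$ durations are positive, and the derivative of this endpoint with respect to them is invertible;
- (P4) $\alpha$ changes sign at $\theta=0$.

We show that such a family exists. For $\theta\in[0,1]$, concatenate $u^+$ and $u^-$, with durations scaled by $1-\theta$ and $\theta$ respectively. Append a long pause and a pulse from Lemma 3(ii). The resulting trains map $\bar\Gamma$ into $\mathcal B$. By (7), their response curves at $\theta=0$ and $\theta=1$ still have opposite slopes at $\sigma_0$.

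By A6 and (O2), there is a train $v$ with $n$ short pieces such that $\Phi_v(x^\bullet)$ has an invertible derivative with respect to the durations. Since $v$ is short, $d(s_1\circ\Phi_v)(x^\bullet)v_1>0$. By the implicit function theorem, each point near $x^\bullet$ is sent exactly to $\Phi_v(x^\bullet)$ by a small analytic change of these durations.

Append to our trains a second long pause, and then the train $v$ adjusted in this way for the cell that started at $\Gamma(\sigma_0)$. This gives (P1)–(P3). By (2), the two slopes keep opposite signs if the pause is long enough. The response curves are monotone, so $\alpha(0)\alpha(1)<0$. Shifting $\theta$ to a sign change of $\alpha$ gives (P4).

Among all pinned families, fix one for which the order $k$ of the zero of $\alpha$ is minimal.

*Step 3: factorization.* Let $\Psi_s$ be the flow map of a word with fixed magnitudes and small real durations $s=(s^1,\dots,s^l)$. For $\sigma\in(-\infty,+\infty]$, put

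$$\delta_\sigma(s,\theta)=H_\theta(\Psi_s(\Gamma(\sigma)))-H_\theta(\Psi_s(x^\bullet)).$$

We claim that, near $(s,\theta)=(0,0)$,

$$\delta_\sigma=g^k\omega_\sigma,\qquad \partial_\theta g\neq0,\qquad\omega_\infty\neq0, \tag{9}$$

where $g$ and $\omega_\sigma$ are analytic and $g$ does not depend on $\sigma$.

Add a free increment $c\in\mathbb R^n$ to the last $n$ durations of $u_\theta$. Let $y$ be the endpoint of $\Gamma(\sigma_0)$ under the whole word. By (P3), $(s,\theta,y)$ are local coordinates in place of $(s,\theta,c)$. By (P2), the original family is the line $s=0$, $y=y_0$. Regard $\delta_\sigma$ as a function of $(s,\theta,y)$.

Since $\partial_\theta^k\delta_\infty\ne0$ near the base point, $\partial_\theta^{k-1}\delta_\infty$ has a unique nearby zero $\theta=\vartheta(s,y)$, and $\vartheta$ is analytic.

Now take $s\ge0$, so that the word is a pulse train, with $(s,y)$ close to $(0,y_0)$. The function $\theta\mapsto\delta_\infty$ still changes sign near $0$. The $\theta$-line through this sign change is a pinned family, so the zero has order at least $k$. It therefore equals $\vartheta(s,y)$. By (8), every $\delta_\sigma$ also vanishes there to order at least $k$:

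$$\partial_\theta^j\delta_\sigma\big(s,\vartheta(s,y),y\big)=0,\qquad 0\le j<k.$$

These analytic identities hold on a set with nonempty interior, so they hold for small $s$ of any sign. Thus $(\theta-\vartheta)^k$ divides every $\delta_\sigma$, and the quotient for $\sigma=\infty$ is nonzero. Restricting to $c=0$ gives (9), with $g(0,\theta)=\theta$.

*Step 4: a linear constraint on three cells.* Define analytic functions near $\bar\Gamma$ by

$$G=\partial_\theta^{k-1}H_\theta\big|_{\theta=0},\qquad G_1=\partial_\theta^{k}H_\theta\big|_{\theta=0},$$

and put

$$\rho(\sigma)=\frac{G_1(\Gamma(\sigma))-G_1(x^\bullet)}{G_1(x^\ast)-G_1(x^\bullet)}.$$

The denominator is $\alpha^{(k)}(0)\ne0$. So $\rho$ is analytic on $\mathbb R$, and

$$\rho(-\infty)=0,\qquad\rho(+\infty)=1. \tag{10}$$

Consider three copies of (1) with a common input. For $\sigma\in\mathbb R$, let $T_\sigma$ be the tangent space at $z_\sigma=(x^\bullet,\Gamma(\sigma),x^\ast)$ to the orbit of $z_\sigma$. We claim that every $\xi=(\xi_-,\xi_0,\xi_+)\in T_\sigma$ satisfies

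$$dG\,\xi_0-dG\,\xi_-=\rho(\sigma)\,\big(dG\,\xi_+-dG\,\xi_-\big), \tag{11}$$

where $dG$ is evaluated at the corresponding component of $z_\sigma$.

Take a short word from (O2) for $z_\sigma$, followed by its inverse. This gives magnitudes and arbitrarily small durations $s_0$ such that $\Psi_{s_0}$ is the identity and $s\mapsto\Psi_s(z_\sigma)$ is a submersion to the orbit at $s_0$. Since $\delta_\infty(s_0,0)=\alpha(0)=0$, we have $g(s_0,0)=0$.

Let $\dot s$ be a direction that is mapped to $\xi$. Differentiate (9) at $(s_0,0)$, with $k-1$ derivatives in $\theta$ and one along $\dot s$. With $L=k!\,(\partial_\theta g)^{k-1}\,\partial_sg\cdot\dot s$, we get

$$dG\,\xi_0-dG\,\xi_-=L\,\omega_\sigma,\qquad dG\,\xi_+-dG\,\xi_-=L\,\omega_\infty. \tag{12}$$

Taking $k$ derivatives in $\theta$ instead gives $\omega_\sigma/\omega_\infty=\rho(\sigma)$ at $(s_0,0)$. This proves (11).

*Step 5: a variation that fixes the middle cell.* Take $\sigma=\sigma_0$ in Step 4. The curve $z(\varepsilon)=\Phi_{u_0}^{-1}\Phi_{u_\varepsilon}(z_{\sigma_0})$ lies in the orbit of $z_{\sigma_0}$. By (P2), its middle component is constant. Lift it through the submersion to a smooth curve $s(\varepsilon)$ with $s(0)=s_0$. Then

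$$(g^k\omega_\infty)\big(s(\varepsilon),0\big)=\delta_\infty\big(s(\varepsilon),0\big)=\alpha(\varepsilon).$$

The right side vanishes to order exactly $k$, so $\partial_sg\cdot\dot s(0)\ne0$. By (12), the vector $\xi=\dot z(0)\in T_{\sigma_0}$ satisfies

$$\xi_0=0,\qquad dG\,\xi_+\neq dG\,\xi_-. \tag{13}$$

*Step 6: conclusion.* Let $J^\bullet$ and $J^\ast$ be the free Jacobians at $x^\bullet$ and $x^\ast$. For every real $t$, the free flow carries $\xi$ to

$$\big(e^{tJ^\bullet}\xi_-,\ 0,\ e^{tJ^\ast}\xi_+\big)\in T_{\sigma_0e^{\lambda_ut}}.$$

Substituting this vector in (11) gives $D(t)\,\rho(\sigma_0e^{\lambda_ut})=E(t)$, where

$$E(t)=-dG(x^\bullet)e^{tJ^\bullet}\xi_-,\qquad D(t)=dG(x^\ast)e^{tJ^\ast}\xi_++E(t).$$

Both $D$ and $E$ are exponential polynomials, and $D(0)\neq0$ by (13). By Lemma 4 in Appendix B, $\rho$ is rational. A bounded rational function has the same limit at $-\infty$ and $+\infty$, which contradicts (10). ∎

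### E. Proof of Theorem 1

Suppose that there is no fold. Each $h_u$ is continuous by Lemma 3(i). By Proposition 2, it is nondecreasing on every component of $\{h_u<\infty\}$. Such a component cannot have a finite left endpoint, since $h_u$ would tend to $+\infty$ there. Hence $h_u$ is nondecreasing on $[-\infty,+\infty]$, which is the order relation in (a). A toggle would give $h_u(-\infty)=+\infty>h_u(+\infty)$, so none exists.

Suppose that there is a fold. Theorem 2 gives the first assertion of (b). Together with Lemma 3(iii), it shows that pairwise distinguishable cells are addressable. Conversely, addressable cells can be sent to different isostables, so they are distinguishable. The empty train distinguishes $x^\bullet$ from $x^\ast$, so a toggle exists. In particular, (a) and (b) exclude each other. ∎

## V. Applications

### A. A Sharp Transition in a Bistable Oscillator

Consider the damped Duffing equation

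$$\ddot x_1+4\dot x_1-x_1+x_1^3=u,\qquad |u|\le M. \tag{14}$$

**Corollary 1.** *Let $M>2/(3\sqrt3)$ and $M_c=\frac23\sqrt{5/3}$. Then (14) satisfies A1–A6. It is in case (a) if $M\le M_c$, and in case (b) if $M>M_c$.*

*Proof.* As usual for overdamped systems [16], set $x_2=x_1+\dot x_1/2$. Then

$$\dot x_1=2(x_2-x_1),\qquad \dot x_2=2(x_1-x_2)+\tfrac12(x_1-x_1^3+u).$$

The off-diagonal entries of the Jacobian are $2$ and $(5-3x_1^2)/2$. So the system is cooperative on the square $Q=[-\sqrt{5/3},\sqrt{5/3}]^2$, which is forward invariant for $|u|\le M_c$.

The decreasing mechanical energy gives A1 and A4, with $x^\ast=-x^\bullet=(1,1)$ and $\bar x=0$. It also shows that, for a constant input with $|\mu|>2/(3\sqrt3)$, the unique equilibrium is globally asymptotically stable.

The eigenvalues at $x^\bullet$ are $-2\pm\sqrt2$, and $v_1$ has positive entries. The lower branch of $\Gamma$ lies above $x^\bullet$ in $[-1,1]^2$, where the free system is strongly monotone. So $s_1>0$ on this branch [1, Prop. 1], and A2 holds. The linearization at $x^\bullet$ is controllable, which gives A6.

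Choose $\mu_0$ with $2/(3\sqrt3)<\mu_0\le\min(M,M_c)$. Under $\mu_0$, the trajectory from $x^\bullet$ stays in $Q$ and enters the basin of $x^\ast$, so it meets $\mathcal W$. Both vectors in A3 are nonzero with nonnegative entries, and they remain so under the linearized free flow. Tangent vectors to $\mathcal W$ align instead with the stable eigenvector of the saddle, whose entries have opposite signs. This gives A3. Under $\mu_-=-\mu_0$, the trajectory from $x^\bullet$ and its limit lie in $Q$ below $x^\bullet$, hence in $\mathcal B$. This gives A5.

If $M\le M_c$, cooperativity on $Q$ excludes a toggle. If $M>M_c$, apply a constant input slightly below $-M_c$. Its globally attracting equilibrium is a focus and lies in $\mathcal B$. The image of $\Gamma'(\sigma)$ therefore rotates without end as the pulse length grows. So $h_u'(\sigma)<0$ for some length, and (a) fails. ∎

### B. Exact Synchronization of Cardiac Cells

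The model simulated in [1], with the input added to the voltage equation, is

$$\dot V=0.26V(V-0.13)(1-V)-0.1Vw+u,\qquad \dot w=0.013(V-w). \tag{15}$$

Besides the rest state at the origin, it has a saddle and a source. Appendix C verifies A1–A3 with $\mathcal U=\{0,0.5\}$. It also shows that the single pulse $R=(0.5,270)$ maps $[0,2]^2$ into $\mathcal B$ and is a fold.

**Corollary 2.** *For every $N$, almost every ensemble of $N$ cells (15) in $[0,2]^2$ is addressable with at most $2N$ pulses of magnitude $0.5$. In particular, the cells can be put exactly on one isostable, or be given any prescribed delays.*

*Proof.* The function $s_1\circ\Phi_R$ has no critical points on $[0,2]^2$. So for almost every ensemble, the values of $s_1$ after $R$ are distinct. Theorem 2 with $m=1$ requires at most $2N-1$ further pulses. ∎

Thus the delays between the hundred cells of [1] can be made exactly zero with at most 200 pulses. This requires pulse lengths and pauses outside the ranges used in those simulations.

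## VI. Conclusion

Under A1–A6, a bistable cell either keeps its unstable manifold ordered under all pulse trains, or allows any number of distinguishable copies to be addressed by one input. The existence of a toggle separates the two cases. The constructive part needs only a saddle threshold and a fold, and so it also covers the cardiac model. We have not treated thresholds formed by periodic orbits, or the least duration of an addressing train. The effect of noise on that duration is also open.

## Appendix A. Asymptotics Near the Equilibria

*Proof of (2).* Choose $\lambda'$ with $2\lambda'<\lambda_1<\lambda'<0$. On a small complex ball around $x^\bullet$ we have $|\phi_t(x)-x^\bullet|\le Ce^{\lambda't}$. So the nonlinear part of the vector field along a trajectory is $O(e^{2\lambda't})$.

The matrix $e^{-\lambda_1t}e^{tJ^\bullet}$ converges to the spectral projection onto $v_1$. Variation of constants then gives (2) uniformly on the ball. Hence the limit is holomorphic, the derivatives converge, and $ds_1(x^\bullet)v_1=1$. The flow extends these properties to $\mathcal B$, and the relation $s_1\circ\phi_t=e^{\lambda_1t}s_1$ shows that $ds_1$ vanishes nowhere. ∎

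*Proof of Proposition 1.* Choose coordinates $(\xi,\eta)\in\mathbb R\times\mathbb R^{n-1}$ near $\bar x$ in which the local stable manifold is $\{\xi=0\}$ and $\Gamma(\sigma)=(\sigma,0)$. In a small box, and in a suitable norm, $|\eta|$ decays at a uniform exponential rate. Moreover,

$$\dot\xi=\xi\,(\lambda_u+c(\xi,\eta)),\qquad|c|\le C|\eta|.$$

After flowing for a fixed time, we may assume that $y$ is inside the box. Put $\psi=e^{I}\xi$, with the constant $I=\int_0^\infty c(\phi_t(y))\,dt$.

While the trajectory of $y_k$ is in the box, $\xi(t)=\xi(0)\exp\big(\lambda_ut+\int_0^tc\big)$, and the integral is uniformly bounded. For a large fixed $T_0$ and all large $k$, the trajectory therefore stays in the box until time $T_k-T_0$. By dominated convergence, its position at that time tends to $(e^{-\lambda_uT_0}\sigma,0)$. Apply $\phi_{T_0}$. ∎

## Appendix B. A Rationality Lemma

An exponential polynomial is a finite linear combination of functions $t^je^{\nu t}$ with $\nu\in\mathbb C$.

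**Lemma 4.** *Let $\rho$ be analytic on $\mathbb R$, and let $\lambda>0$ and $\sigma_0\ne0$. Suppose that $D(t)\rho(\sigma_0e^{\lambda t})=E(t)$ for all real $t$, where $D\not\equiv0$ and $E$ are exponential polynomials. Then $\rho$ is rational.*

*Proof.* Group the exponents modulo $\lambda\mathbb Z$ and write $D(t)=\sum_{j,\nu}t^je^{\nu t}D_{j,\nu}(e^{\lambda t})$. Here the $D_{j,\nu}$ are Laurent polynomials, and $\nu$ runs over distinct classes. Do the same for $E$. Then

$$\sum_{j,\nu}t^je^{\nu t}F_{j,\nu}(e^{\lambda t})=0,\qquad F_{j,\nu}(\zeta)=D_{j,\nu}(\zeta)\rho(\sigma_0\zeta)-E_{j,\nu}(\zeta),$$

and each $F_{j,\nu}$ is meromorphic at $0$.

Suppose that some $F_{j,\nu}$ are nonzero, and replace each of these by its leading monomial. Among the resulting terms, select the smallest real part $a$ of an exponent, and then the largest power $j$. As $t\to-\infty$, the sum divided by $t^je^{at}$ equals a trigonometric polynomial plus $o(1)$. This polynomial is nonzero, since its frequencies are distinct. It therefore does not tend to zero, which is a contradiction.

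So all $F_{j,\nu}$ vanish. Choosing $D_{j,\nu}\ne0$ shows that $\rho$ is rational near $0$, and hence on $\mathbb R$. ∎

## Appendix C. Verification for the Cardiac Model

Write $\dot V=0.1V(\kappa(V)-w)+u$, where $\kappa(V)=2.6(V-0.13)(1-V)\le0.5$. The derivative of $V^2+w^2$ is at most $C(1+V^2+w^2)$, so A1 holds on $\mathbb R^2$. The square $Q=[0,2]^2$ is forward invariant for both input values.

*Assumption A2.* At the origin the eigenvalues are $\lambda_1=-0.013$ and $-0.0338$, with $v_1=(0,1)$. The other equilibria solve $w=V=\kappa(V)$. They are a saddle at $V_s\approx0.278$ and a source at $V\approx0.467$.

On $\mathcal T=\{0\le V<V_s,\ w\ge V\}$ we have $w>\kappa(V)$, so both coordinates are nonincreasing under the free flow. This set is forward invariant, and hence lies in $\mathcal B$. The unstable eigenvector of the saddle has slope $0.013/(0.013+\lambda_u)\in(0,1)$, so the left branch lies in $\mathcal T$. There $\dot w\ge\lambda_1w$, and (2) gives $s_1>0$.

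*Assumption A3.* The stable eigenvector has slope larger than $\kappa'(V_s)$. So one branch of $\mathcal W$ arrives at the saddle through the region $\{0.13<V<V_s,\ 0<w<\kappa(V)\}$, where $\dot V>0$ and $\dot w>0$. Free trajectories cross the upper boundary of this region outwards. The branch therefore contains an increasing arc from the $V$-axis to the saddle.

Under $u=0.5$, the trajectory from the origin has $\dot V>0.48$ while $V\le V_s$. It reaches $V_s$ before time $0.6$, with $0<w<0.003$, so it crosses this arc at some point $y$. The tangent $f(y,0)$ to $\mathcal W$ has positive entries, so $f(y,0.5)=f(y,0)+(0.5,0)$ is transversal.

The image $\xi$ of $v_1$ satisfies

$$\dot\xi_1=(\partial_V\dot V)\,\xi_1-0.1V\xi_2,\qquad\dot\xi_2=0.013(\xi_1-\xi_2).$$

Along this piece of trajectory, the absolute row sums of the Jacobian are below $0.2$. Hence $|\xi|_\infty<1.2$ and $\xi_2>0$ up to time $0.6$. Variation of constants then gives $\xi_1<0$, so $\xi$ is also transversal.

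*The pulse $R$ maps $Q$ into $\mathcal B$.* For $u=0.5$ and $V\le1.3$, we have $\dot V>0.12$ on $Q$. So $V\ge1.3$ from time $11$ on, and $w\ge1.25$ at time $270$.

In the subsequent free motion, $w\ge1.25e^{-0.013t}$ and $\frac{d}{dt}\ln V\le-0.1(w-0.5)$. At $t=\ln(2.5)/0.013$ we obtain $w\ge0.5$ and

$$V\le2\exp\Big(-\tfrac{0.1}{0.013}\big(0.75-0.5\ln2.5\big)\Big)<0.22.$$

The state is then in $\mathcal T$.

*The pulse $R$ is a fold.* The function $H=s_1\circ\Phi_R$ is finite and has no critical points on $Q$, and $\Gamma(\mathbb R)\subset Q$. Suppose that $h_R=H\circ\Gamma$ is monotone. Then $H$ is constant on the $\omega$-limit set $\Omega$ of the right branch.

By the Poincaré–Bendixson theorem, either $\Omega$ contains a Jordan curve, or it is a single equilibrium. In the second case it is the origin or the saddle. The closure of $\Gamma$, or of its right branch, is then a Jordan curve, and $H$ is constant on it by monotonicity. In every case $H$ is constant on a Jordan curve in $Q$. It therefore has an extremum inside this curve, which is a contradiction. ∎
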